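# The Central Limit Theorem and Almost Sure Rates for L-Statistics with General Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an i.i.d. sample from a continuous distribution, we determine all triangular arrays of real scores for which $\sum_k c_{k,n}H(X_{k:n})$ is asymptotically normal at the rate $\sqrt n$ for every $H$ with $EH^2(X)<\infty$. The criterion is an explicit bound on the local amplitude of the scores at each frequency. It comes from a two-sided variance inequality that holds for arbitrary scores. We then show that bounded scores meeting the criterion can violate the law of the iterated logarithm by a power of $n$. For such scores the centred statistic is always $O(n^{2/3}\log^4 n)$ almost surely, and the exponent $2/3$ cannot be lowered.

## 1 Introduction

Let $X,X_1,X_2,\dots$ be i.i.d. real random variables with distribution function $F$, and let $X_{1:n}\le\dots\le X_{n:n}$ be the order statistics of $X_1,\dots,X_n$. Real scores $\{c_{k,n};\,1\le k\le n,\ n\ge1\}$ and a Borel function $H$ define the L-statistics
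$$L_n(H)=\sum_{k=1}^n c_{k,n}H(X_{k:n}).$$
We call $H$ *square integrable* if $EH^2(X)<\infty$. Let $U,U_1,U_2,\dots$ be independent and uniform on $(0,1)$, and put $h=H\circ F^{\leftarrow}$, where $F^{\leftarrow}$ is the quantile function. The sequence $\{L_n(H)\}$ has the same law as $\{\sum_k c_{k,n}h(U_{k:n})\}$, which we denote by $\{L_n(h)\}$. If $F$ is continuous, every $h\in L^2(0,1)$ arises in this way.

The classical limit theory trades regularity of the scores against regularity of $h$. Chernoff, Gastwirth and Johns (1967), Stigler (1969) and Shorack (1972) allow quite general scores when $h$ is smooth, and Hecker (1976) characterized asymptotic normality for $h(t)=t$. For scores generated by a regular function, $h$ may be a difference of monotone functions; see Wellner (1977) and Mason and Shorack (1992). The extensions to concomitants (Yang 1981; Gribkova and Zitikis 2017) and to random weights (Kaji 2019) again assume regularity of the scores or of $h$.

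Li, Rao and Tomkins (1997) dispensed with all regularity of $H$. They took $c_{k,n}=J(k/n)$ with $J$ Lipschitz and assumed $E|H(X)|<\infty$. They showed that the central limit theorem (CLT) and the law of the iterated logarithm (LIL) are then both equivalent to $Jh\in L^2$. Li, Liu and Rosalsky (2008) treated infinite variance for the same scores. Li, Rao and Tomkins also asked what can be said about the LIL for general bounded scores, and stated a law of the logarithm for almost all arrays.

For general scores and arbitrary $H$, even the CLT is a delicate matter. The following examples, in which $F$ is continuous, are proved in Section 3.

**Example 1.1** Let $c_{k,n}$ be the fractional part of $k\omega$. For $\omega=\sqrt2$, the CLT holds for every square integrable $H$. For $\omega=e$, there is a square integrable $H$ such that $(L_n(H)-b_n)/\sqrt n$ is not bounded in probability for any constants $b_n$.

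**Example 1.2** Choose the scores as independent random signs. The law of the logarithm says that, for a given square integrable $H$ and almost every array, $L_n(H)=O(\sqrt{n\log n})$ a.s. In the other order of quantifiers the statement is false. For almost every array there is a square integrable $H$ such that $L_n(H)/n^{\gamma}$ is not bounded in probability for any $\gamma<3/4$.

Our first objective is a necessary and sufficient condition on an arbitrary array for the CLT to hold for all square integrable $H$. We attach an explicit number $\Lambda_n$ to the $n$-th row. Theorem 2.1 shows that, for continuous $F$, the largest variance of $L_n(H)$ subject to $EH^2(X)\le1$ is $n\Lambda_n^2$ up to absolute constants. The condition is then $\sup_n\Lambda_n<\infty$ (Theorem 2.2).

Our second objective is the almost sure behaviour of $L_n(H)$ for bounded scores. Section 4 shows that the equivalence of the CLT and the LIL breaks down, and finds the exact exponent of the worst failure.

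The form of $\Lambda_n$ can be guessed as follows. Rescaled uniform order statistics resemble the arrival times $S_k$ of a Poisson process. The phase $e^{i\theta(S_k-k)}$ loses its memory after about $\theta^{-2}$ steps. Hence a component of the scores with frequency $\theta$ and amplitude $a$, paired with the same frequency in $h$, contributes about $na^2/\theta^2$ to the variance. The amplitude should therefore be $O(|\theta|)$. The work lies in finding the resolution, in rank and in frequency, at which this condition is both necessary and sufficient.

Several ingredients are borrowed. Passing from a variance inequality to a CLT by polynomial approximation is the method of Hájek (1968). Lemma 2.5(b) is a local form of the decomposition used by Li, Rao and Tomkins. The dyadic cut-offs are modelled on the multiplier condition of Hörmander (1960). Lemma 2.4 estimates a multiplier into a negative Sobolev space, a type of problem studied by Maz'ya and Verbitsky (2002).

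## 2 Main Results

We write $\|\cdot\|$ for the norm of $\ell^2(\mathbb Z)$ or of Lebesgue $L^2$, $\|\cdot\|_\infty$ for the supremum norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The *spectrum* of a function or sequence is the support of its Fourier transform. In this section $C$ and $\delta$ are positive absolute constants that may change from line to line.

For a sequence $v=(v_k)_{k\in\mathbb Z}$ and $M\ge1$, put
$$\Delta v_k=v_k-v_{k-1},\qquad \hat v(\eta)=\sum_kv_ke^{-ik\eta},\qquad [v]_M=\sup_x\Big(\frac1M\sum_{x\le k<x+M}|v_k|^2\Big)^{1/2}.$$
For real $N\ge1$ and $|\theta|\le1$, put
$$\ell=\min(N,\theta^{-2}),\qquad w=\max(\theta^2,N^{-1/2}),\qquad M=\max(\ell,\sqrt N).$$
Then
$$|\theta|\le\ell^{-1/2},\qquad \ell^{-1}\le w\le\ell^{-1/2},\qquad M=w\ell\sqrt N.\tag{2.1}$$
Let $B_\theta$ be convolution with the modulated de la Vallée Poussin kernel
$$p_0=\frac{3w}{2\pi},\qquad p_j=e^{ij\theta}\,\frac{\cos jw-\cos 2jw}{\pi wj^2}\quad(j\ne0).$$
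Its multiplier on $[-\pi,\pi]$ is $1$ for $|\eta-\theta|\le w$, is $0$ for $|\eta-\theta|\ge2w$, and is linear in between. Also $\sum|p_j|\le3$. For a finitely supported sequence $u$, define
$$\alpha_N(u)=[u]_{\sqrt N},\qquad \lambda_N(u)=\sup_{|\theta|\le1}\ \ell\,[B_\theta\Delta u]_M .$$
We record two bounds:
$$\lambda_N(u)\le CN\alpha_N(u),\qquad \lambda_N(u)\le CN^{-1/4}\|\hat u\|_\infty.\tag{2.2}$$
The first follows from $\sum|p_j|\le3$. The second follows from (2.1), since Parseval's identity gives $\|B_\theta\Delta u\|^2\le Cw\ell^{-1}\|\hat u\|_\infty^2$.

Now fix a row $c_k=c_{k,n}$ and put $m=n+1$. The *nodes* are the points $m2^{-j}$ and $m-m2^{-j}$, for $1\le j\le\log_2m$. For a node $a$, let $N_a=\min(a,m-a)$. Let $\phi_a$ be the function on $[0,m]$ that is $1$ at $a$, is $0$ at the other nodes, is linear between consecutive nodes, and is constant beyond the extreme nodes. Thus $\sum_a\phi_a=1$. Put $u^a_k=\phi_a(k)c_k$ for $1\le k\le n$ and $u^a_k=0$ otherwise, and define
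$$\Lambda_n=\max_a\,\{\alpha_{N_a}(u^a)+\lambda_{N_a}(u^a)\}.$$
This is a norm on rows, and it is unchanged when the row is reversed.

**Theorem 2.1 (A Two-Sided Variance Inequality for L-Statistics)** *For any real scores, any $F$ and any square integrable $H$,*
$$\operatorname{Var}L_n(H)\le Cn\Lambda_n^2\,EH^2(X).\tag{2.3}$$
*If $F$ is continuous, then for each $n$ there is an $H$ with $EH^2(X)\le1$ such that*
$$P\big(|L_n(H)-b|\ge\delta\sqrt n\,\Lambda_n\big)\ge\delta\quad\text{for every real }b.\tag{2.4}$$
*Consequently, for continuous $F$ and positive $a_n$, we have $\sqrt n\,\Lambda_n=O(a_n)$ if and only if, for every square integrable $H$, there are constants $b_n$ making $(L_n(H)-b_n)/a_n$ bounded in probability.*

**Theorem 2.2 (Necessary and Sufficient Conditions for the CLT with General Scores)** *Let $F$ be continuous. For any array of real scores, the following are equivalent.*

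(i) $\sup_n\Lambda_n<\infty$.

(ii) *For every square integrable $H$, there are constants $b_n$ such that $(L_n(H)-b_n)/\sqrt n$ is bounded in probability.*

(iii) *For every square integrable $H$, the sequence $\sigma_n^2=n^{-1}\operatorname{Var}L_n(H)$ is bounded, and the Lévy distance between the law of $(L_n(H)-EL_n(H))/\sqrt n$ and $N(0,\sigma_n^2)$ tends to $0$.*

*The implication from* (i) *to* (iii) *holds for every $F$. Suppose that* (i) *holds and that, for some integrable $J$,*
$$\frac1n\sum_{k\le nt}c_{k,n}\to\int_0^tJ(s)\,ds,\qquad0\le t\le1.\tag{2.5}$$
*Then the map defined on polynomials $h$ by $Y_h(s)=\int_0^1(t-I\{s\le t\})J(t)h'(t)\,dt$ extends to a bounded operator on $L^2(0,1)$. For every $h\in L^2(0,1)$,*
$$\Big\|L_n(h)-EL_n(h)-\sum_{i=1}^nY_h(U_i)\Big\|_2=o(\sqrt n),\tag{2.6}$$
*and hence $(L_n(h)-EL_n(h))/\sqrt n\xrightarrow{d}N(0,\|Y_h\|^2)$.*

**Remarks.** (i) Normal laws are allowed to be degenerate. The criterion concerns all square integrable $H$ together; a particular $H$ may obey the CLT when it fails.

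(ii) If $J$ is Lipschitz, integration by parts gives
$$Y_h(s)=J(s)h(s)-\int_0^1 Jh+\int_0^1(I\{s\le t\}-t)J'(t)h(t)\,dt.$$
So $-Y_h(U)$ is the variable $Y$ of Li, Rao and Tomkins (1997).

The proofs use three lemmas. The first two concern one block of scores and a Poisson process.

Fix $N\ge16$ and a real sequence $u$ supported in $(N/2,2N)$. Write $d=\Delta u$, $\alpha=\alpha_N(u)$, $\lambda=\lambda_N(u)$ and $K=\mathbb Z\cap[N/4,2N]$. Let $0=S_0<S_1<\cdots$ be the partial sums of independent standard exponential variables. For complex $f\in L^2(\mathbb R)$, put
$$\Phi(f)=\sum_ku_kf(S_k),\qquad Qf(y)=Ef(y+S_1),$$
$$R_kf=\sum_{j\ge1}d_{k+j}Q^jf,\qquad T_kf=u_kf+R_kf=\sum_{j\ge0}u_{k+j}(1-Q)Q^jf.$$
The operators $R_k$ and $T_k$ commute with translations and vanish for $k\ge2N$.

Call $f$ *narrow* if its spectrum lies in an interval of length $N^{-1/2}$. Let $\beta$ be the least constant such that
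$$\sum_{k\in K}|T_kf(k+z)|^2\le\beta^2\|f\|^2\quad\text{for all narrow }f.\tag{2.7}$$
By translation invariance, $\beta$ does not depend on $z\in\mathbb R$.

A narrow function is reproduced by convolution with a modulated Schwartz kernel of width $\sqrt N$. By the Cauchy–Schwarz inequality,
$$|f(y)|^2\le C\int|f(y')|^2\nu(y-y')\,dy',\qquad\nu(z)=N^{-1/2}(1+|z|/\sqrt N)^{-2}.\tag{2.8}$$
Write $v\cdot f$ for the sequence $(v_kf(k))$. Summing (2.8) gives
$$\|v\cdot f\|\le C[v]_{\sqrt N}\|f\|\quad\text{for narrow }f.\tag{2.9}$$

**Lemma 2.3** (a) *For every $f\in L^2(\mathbb R)$, $\|\Phi(f)-E\Phi(f)\|_2\le C\beta\|f\|$.*

(b) *For narrow $f$ and $p\ge2$, $\|\Phi(f)-E\Phi(f)\|_p\le Cp^3\beta\|f\|$.*

(c) *There is a real $f$ with $\|f\|\le1$ such that $P(|\Phi(f)-b|\ge\delta\beta)\ge\delta$ for every real $b$.*

**Proof** Let $g_k=\sum_{j\ge0}u_{k+j}Q^jf$. The martingale differences of $\Phi(f)$ with respect to $S_1,S_2,\dots$ are $D_k=g_k(S_k)-Qg_k(S_{k-1})$. Since $(Qg_k)'=Qg_k-g_k=-T_kf$,
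$$D_k=T_kf(S_k)-\int_{S_{k-1}}^{S_k}T_kf(y)\,dy.\tag{2.10}$$
For any function $\varphi$ with $\|\varphi(S_1)\|_2<\infty$, integration by parts gives
$$E\Big|\varphi(S_1)-\int_0^{S_1}\varphi\Big|^2=E|\varphi(S_1)|^2.$$
Minkowski's inequality gives
$$\Big\|\int_0^{S_1}\varphi\Big\|_p\le\int_0^\infty\|\varphi(S_1-s)I\{S_1>s\}\|_p\,ds=p\|\varphi(S_1)\|_p.$$
Conditioning on $S_{k-1}$, we obtain
$$\|D_k\|_2=\|T_kf(S_k)\|_2,\qquad\|D_k\|_p\le(p+1)\|T_kf(S_k)\|_p.$$

For $k\le k'\le N/2$ we have $T_kf(S_k)=E(T_{k'}f(S_{k'})\mid S_k)$. So the terms with $k<N/4$ are dominated in $L^p$ by those with $N/4\le k\le N/2$. The martingale inequality of Burkholder (1988), with constant $p-1$, now yields
$$\|\Phi(f)-E\Phi(f)\|_p^2\le Cp^4\sum_{k\in K}\|T_kf(S_k)\|_p^2.\tag{2.11}$$
For $k\in K$, Stirling's formula shows that the density of $S_k-k$ is at most $CN^{-1/2}e^{-\delta|z|/\sqrt N}$ everywhere and at least $\delta N^{-1/2}$ on $[0,\sqrt N]$.

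(a) Choose a bounded integrable $W(z)\ge e^{-\delta|z|}$ with spectrum in $[-1,1]$. A multiple of the convolution of $e^{-\delta|z|}$ with the Fejér kernel will do. Write $f=\sum_{j\in\mathbb Z}f_j$, where $f_j$ has spectrum in $N^{-1/2}[j,j+1]$. When $|j-j'|\ge2$, the functions $T_kf_j(k+z)$ and $T_kf_{j'}(k+z)$ are orthogonal for the measure $W(z/\sqrt N)\,dz$. Hence
$$E|T_kf(S_k)|^2\le CN^{-1/2}\sum_j\int|T_kf_j(k+z)|^2W(z/\sqrt N)\,dz.$$
Sum over $k\in K$ and use (2.7) and (2.11).

(b) The function $T_kf$ is narrow, so (2.8) gives
$$|T_kf(S_k)|\le C\Big(1+\frac{|S_k-k|}{\sqrt N}\Big)\Big(\int|T_kf(k+z)|^2\nu(z)\,dz\Big)^{1/2}.$$
The random factor has $L^p$ norm at most $Cp$. Again use (2.7) and (2.11).

(c) We may assume $\beta>0$. Take a narrow $f$ with $\|f\|=1$ and $\sum_K|T_kf(k)|^2\ge(3\beta/4)^2$, and let $\xi_0$ be the centre of its spectral interval. For $0\le z\le\sqrt N$, the narrow function $f(\cdot+z)-e^{i\xi_0z}f$ has norm at most $1/2$. Therefore $\sum_K|T_kf(k+z)|^2\ge(\beta/4)^2$ for these $z$, and so $\sum_kE|D_k|^2\ge\delta\beta^2$.

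Replace $f$ by whichever of its real and imaginary parts gives the larger variance. Then $\Phi(f)$ has variance at least $\delta\beta^2$ and, by (b), fourth central moment at most $C\beta^4$. It follows that $E(\Phi(f)-b)^4\le C\{E(\Phi(f)-b)^2\}^2$ for all $b$. The Paley–Zygmund inequality completes the proof. □

**Lemma 2.4** *We have $\beta\le C(\alpha+\lambda)$ and $\lambda\le C(\alpha+\beta)$.*

**Proof** Put $Rf(k)=R_kf(k)$. By (2.9), the sequences $T_kf(k)$ and $Rf(k)$ differ by at most $C\alpha\|f\|$ in $\ell^2$ when $f$ is narrow. We may therefore work with $R$. Writing $f(y)=\int\hat f(\xi)e^{i\xi y}d\xi$, we have for $k\ge1$
$$Rf(k)=\sum_{1\le j\le2N}d_{k+j}\int\hat f(\xi)\rho(\xi)^je^{i\xi(k+j)}d\xi,\qquad\rho(\xi)=\frac{e^{-i\xi}}{1-i\xi}.\tag{2.12}$$
Here $|\rho(\xi)|=(1+\xi^2)^{-1/2}$, $|\rho'(\xi)|\le|\xi|$ and $|1-\rho(\xi)|\le\xi^2/2$.

*The first inequality.* Let $f$ have spectrum in an interval $I$ of length $N^{-1/2}$ with centre $-\theta$. If $|\theta|>1$, then $|\rho|\le4/5$ on $I$, and (2.9) applied to each term of (2.12) gives $\|Rf\|_{\ell^2(K)}\le C\alpha\|f\|$.

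Suppose $|\theta|\le1$. For $\xi\in I$ we have $|\xi|\le2\ell^{-1/2}$ and $\ell^{-1}\le2\xi^2+1/N$. Hence, on $I$ and for $0\le j\le2N$,
$$|\rho|^j\le Ce^{-\delta j/\ell},\qquad|1-\rho|\le2/\ell,\qquad N^{-1/2}|\rho'|\le2/\ell.\tag{2.13}$$
Let $\xi_1$ be the left endpoint of $I$. In (2.12) substitute
$$\rho(\xi)^j=\rho(\xi_1)^j+\int_{\xi_1}^\xi j\rho'(\zeta)\rho(\zeta)^{j-1}d\zeta.$$
This writes $Rf$ as one sequence, plus an average over $\zeta\in I$ of sequences, each of the form
$$(\kappa\star(d\cdot g))_k=\sum_{j}\kappa_jd_{k+j}g(k+j).$$
In each of them $g$ has spectrum in $I$ and $\|g\|\le\|f\|$. For $1\le j\le 2N$ the kernel $\kappa_j$ is $\rho(\xi_1)^j$ or $N^{-1/2}j\rho'(\zeta)\rho(\zeta)^{j-1}$, and it is zero for other $j$. By (2.13), $|\kappa_j|\le Ce^{-\delta j/\ell}$ and $\sum|\Delta\kappa_j|\le C$. Thus
$$|\hat\kappa(\tau)|\le C\min(\ell,1/|\tau|),\qquad|\tau|\le\pi.$$
It suffices to prove that $\|\kappa\star(d\cdot g)\|\le C(\alpha+\lambda)$ when $\|g\|=1$.

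Let $|\theta'|\le1$, with associated parameters $\ell',w',M'$, and put $d^{\theta'}=B_{\theta'}d$. Since $\widehat{d\cdot g}(\tau)=\int\hat g(\xi)\hat d(\tau-\xi)\,d\xi$, the transforms of $d\cdot g$ and $d^{\theta'}\cdot g$ agree when $|\tau+\theta-\theta'|\le w'/2$. By (2.9) and (2.1),
$$\int_{|\tau+\theta-\theta'|\le w'/2}|\widehat{d\cdot g}(\tau)|^2d\tau\le C\frac{M'}{\sqrt N}[d^{\theta'}]_{M'}^2\le C\lambda^2\frac{w'}{\ell'}.\tag{2.14}$$
We claim that
$$\int_{|\tau|\le r}|\widehat{d\cdot g}(\tau)|^2d\tau\le C(\alpha+\lambda)^2\,r(r^2+\ell^{-1}),\qquad w/2\le r\le\pi.\tag{2.15}$$
If $|\theta|+r>1$, then $r\ge1/8$, and the claim follows from $\|d\cdot g\|\le C\alpha$. Otherwise, cover $[\theta-r,\theta+r]$ by finitely many intervals $(\theta'-w'/2,\theta'+w'/2)$ with centres in it, no point being covered more than twice. Each has $w'\le6r$ and $1/\ell'\le2r^2+2/\ell$, so their lengths total at most $16r$. Summing (2.14) proves the claim.

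Summing (2.15) over dyadic $r$ shows that the frequencies $|\tau|>w/2$ contribute at most
$$C(\alpha+\lambda)^2\{1+(w\ell)^{-1}\}\le C(\alpha+\lambda)^2$$
to $\|\kappa\star(d\cdot g)\|^2$. The remaining frequencies contribute at most $\|\kappa\star(d^\theta\cdot g)\|^2$. If $\ell\le\sqrt N$, this is at most $C\ell^2[d^\theta]_{\sqrt N}^2\le C\lambda^2$, by (2.9). If $\ell>\sqrt N$, the Cauchy–Schwarz inequality bounds it by
$$\sum_k\Big(\sum_j|\kappa_j||d^\theta_{k+j}|^2\Big)\Big(\sum_j|\kappa_j||g(k+j)|^2\Big)\le C\ell^2[d^\theta]_\ell^2\le C\lambda^2.$$

*The second inequality.* Fix $|\theta|\le1$, and let $f$ have spectrum within $3N^{-1/2}$ of $-\theta$. Then $f$ is an orthogonal sum of six narrow functions, so $\|Rf\|_{\ell^2(K)}\le C(\alpha+\beta)\|f\|$. Let $f^*$ have Fourier transform $(\rho^{-1}-1)\hat f$. Then $\|f^*\|\le C\|f\|/\ell$ and $Q(f+f^*)(y-1)=f(y)$. The recursion $R_{k-1}=(d_k+R_k)Q$ gives
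$$d_kf(k)=Rf(k-1)-Rf(k)+Rf^*(k-1).$$

Let $v\in\ell^2$. Multiply this identity by $v_k$ and by a cut-off that is $0$ for $k\le N/4+1$, is $1$ for $k\ge N/2$, and is linear in between. The cut-off equals $1$ on the support of $d$, and its slope is at most $C/\ell$. Summation by parts yields
$$\Big|\sum_kd_kf(k)v_k\Big|\le C(\alpha+\beta)\|f\|\big(\|\Delta v\|+\|v\|/\ell\big).\tag{2.16}$$
The class of pairs $(f,v)$ is invariant under integer translations. So (2.16) holds for every translate of $d$, and hence for $d^\theta$.

Fix $x$, and let $\chi(y)=(\sin s)/s$ with $s=(y-x)/M$. This function has spectrum in $[-1/M,1/M]$ and exceeds $4/5$ on $[x,x+M]$. Its squared norm is $\pi M$, both in $L^2$ and in $\ell^2$. We apply (2.16) to $d^\theta$ with the following choices.

- If $\ell\le\sqrt N$, take $f(y)=e^{-i\theta y}\chi(y)$ and $v=\overline{d^\theta\cdot f}$. The spectrum of $v$ lies in $[-3/\ell,3/\ell]$, so $\|\Delta v\|\le3\|v\|/\ell$.
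- If $\ell>\sqrt N$, take $v_k=\chi(k)$, so that $\|\Delta v\|\le\|v\|/\ell$. Take for $f$ the band-limited interpolant of $\overline{d^\theta}\cdot\chi$. Its spectrum is within $2w+1/\ell\le3N^{-1/2}$ of $-\theta$, and $\|f\|=\|d^\theta\cdot\chi\|$.

In both cases we obtain
$$\|d^\theta\cdot\chi\|^2\le C(\alpha+\beta)\frac{\sqrt M}{\ell}\|d^\theta\cdot\chi\|.$$
Since $x$ is arbitrary, $\ell[d^\theta]_M\le C(\alpha+\beta)$. □

We return to a fixed row $c$. Put
$$V_k=mU_{k:n},\qquad L(c,f)=\sum_kc_kf(V_k),\qquad A=\max_a\alpha_{N_a}(u^a).$$
When a single node is considered, symmetry allows us to assume that $a=N_a=N\le m/2$. Then $u^a$ is supported in $(N/2,2N)$, and $\phi_a$ has Lipschitz constant at most $2/N$.

If $N\ge16$, then $u^a_k=0$ for $k>r=\lfloor3m/4\rfloor$. The density of the law of $(V_1,\dots,V_r)$ with respect to that of $(S_1,\dots,S_r)$ depends only on the last coordinate $s$. It vanishes for $s\ge m$ and otherwise equals
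$$\frac{P(\Pi_{m-s}=n-r)}{P(\Pi_m=n)},\tag{2.17}$$
where $\Pi_y$ is Poisson with mean $y$. By Stirling's formula, (2.17) is at most $C$. For each fixed $t$ and all large $n$, it is bounded below on $|s-r|\le t\sqrt m$ by a positive number depending only on $t$.

**Lemma 2.5** *For $x\ge1$, every node $a$ and every real $f\in L^2$:*

(a) $\sum_{k\le x}c_k^2\le CA^2x$;

(b) $\|L(c,\phi_af)-L(u^a,f)\|_2\le CA\|f\|$;

(c) $\operatorname{Var}L(c,f)\le C\sum_a\operatorname{Var}L(c,\phi_af)$.

**Proof** (a) We have $c_k^2\le2\sum_a(u^a_k)^2$ and $\|u^a\|^2\le CA^2N_a$. The numbers $N_a$ belonging to nodes whose blocks meet $[1,x]$ total at most $Cx$.

(b) Let $\omega_k=(1+k/N)^2$. By (a), $\sum c_k^2/\omega_k\le CA^2N$. By the Cauchy–Schwarz inequality, the square of the left side of (b) is at most
$$CA^2N\sum_k\omega_kE\{(\phi_a(V_k)-\phi_a(k))^2f(V_k)^2\}\le CA^2N\int_0^mf(y)^2E\{\omega_Z(\phi_a(y)-\phi_a(Z))^2\}\,dy.$$
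Here $Z-1$ is binomial $(n-1,y/m)$, so $E(Z-y)^4\le C(1+y)^2$. For $y\le4N$, the Lipschitz bound shows that the inner expectation is at most $C/N$. For $y>4N$, it is at most $9P(Z<2N)\le C/N$, by Chebyshev's inequality.

(c) Let $0<s<t<1$. If $g_1$ vanishes off $[0,s]$ and $g_2$ vanishes off $[t,1]$, then $g_1(U)$ and $g_2(U)$ have covariance $-Eg_1Eg_2$. Their variances are at least $(Eg_1)^2(1-s)/s$ and $(Eg_2)^2t/(1-t)$. So the maximal correlation of $UI\{U\le s\}$ and $UI\{U\ge t\}$ is at most $\{s(1-t)/(t(1-s))\}^{1/2}$. Maximal correlation is unchanged on passing to vectors of independent copies of a pair (Witsenhausen 1975).

If $\phi_a$ is supported in $[0,ms]$, then $L(c,\phi_af)$ is determined by the observations in $[0,s]$. The same holds at the upper end, with ranks counted from the top. The odds $a/(m-a)$ at least double from one node to the next. Hence two terms of $L(c,f)=\sum_aL(c,\phi_af)$ whose nodes are $j$ steps apart have correlation at most $C2^{-j/2}$. This gives (c). □

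**Proof of Theorem 2.1** If $h(t)=\sqrt m\,f(mt)$, then $L_n(h)=\sqrt m\,L(c,f)$ and $\|h\|$ is the norm of $f$ in $L^2(0,m)$. So it is enough to study $L(c,f)$.

Let $f_a=fI\{\phi_a>0\}$. Lemma 2.5 gives
$$\operatorname{Var}L(c,f)\le C\sum_a\{\operatorname{Var}L(u^a,f_a)+A^2\|f_a\|^2\}.$$
If $N_a<16$, the Cauchy–Schwarz inequality gives $EL(u^a,f_a)^2\le CA^2\|f_a\|^2$. If $N_a\ge16$, the upper bound on (2.17) and Lemmas 2.3(a) and 2.4 give
$$\operatorname{Var}L(u^a,f_a)\le E\{L(u^a,f_a)-E\Phi(f_a)\}^2\le C\Lambda_n^2\|f_a\|^2.$$
Since $\sum_a\|f_a\|^2\le2\|f\|^2$, (2.3) follows.

For (2.4) we distinguish two cases. The absolute constant $C_1$ is fixed in the first.

*Case 1: $\Lambda_n>C_1A$.* Take a node at which $\Lambda_n$ is attained. By (2.2), $N\ge\delta C_1$, so $N$ and $n$ are large if $C_1$ is large. Lemma 2.4 then gives $\beta\ge\delta\Lambda_n$. By Lemma 2.3(c), there are an absolute $\delta_1>0$ and a real $f$ with $\|f\|\le1$ such that
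$$P(|\Phi(f)-b|\ge\delta_1\Lambda_n)\ge\delta_1\quad\text{for all }b.$$
Choose an absolute $t$ with $P(|S_r-r|>t\sqrt m)\le\delta_1/2$. The lower bound on (2.17) gives
$$P(|L(u^a,f)-b|\ge\delta_1\Lambda_n)\ge\delta_2,$$
with the same absolute $\delta_2>0$ for all sufficiently large $C_1$. By Lemma 2.5(b), the probability that $L(c,\phi_af)$ and $L(u^a,f)$ differ by more than $\delta_1\Lambda_n/2$ is at most $C(\delta_1C_1)^{-2}$. Fix $C_1$ so large that this is at most $\delta_2/2$. Then $\phi_af$ has the required property.

*Case 2: $\Lambda_n\le C_1A$.* Take a node at which $A$ is attained. There are ranks $k_1\le k_2<2N$ with $k_2-k_1<\sqrt N$ and $\sum_{k_1\le k\le k_2}c_k^2\ge A^2\sqrt N$. We have $EV_k=k$ and $\operatorname{Var}V_k\le k$. So with probability at least $5/9$, all of $V_{k_1},\dots,V_{k_2}$ lie in $I_0=[k_1-3\sqrt N,k_2+3\sqrt N]$.

Let $f_j(y)=(7\sqrt N)^{-1/2}I\{y\in I_0\}\,r_j(y/m)$, where $r_j$ is the $j$-th Rademacher function. Then $\|f_j\|\le1$. As $j\to\infty$, the pairs $(U_i,r_j(U_i))$, $i\le n$, converge jointly in law to $(U_i,\epsilon_i)$, where the $\epsilon_i$ are independent random signs, independent of the sample. Hence $L(c,f_j)$ converges in law to
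$$(7\sqrt N)^{-1/2}\sum_kc_kI\{V_k\in I_0\}\epsilon_k.$$
All these variables take values in one finite set, so the convergence holds in total variation.

On the event above, the limit is conditionally a Rademacher sum with variance at least $A^2/7$. By symmetry and the Paley–Zygmund inequality, it differs from any given $b$ by at least $A/6$ with conditional probability at least $3/32$. So $f_j$ has the required property for large $j$. This proves (2.4).

In the last assertion of the theorem, one direction follows from (2.3). For the other, let $L_n'$ be formed from an independent sample. The maps $h\mapsto(L_n(h)-L_n'(h))/a_n$ are linear and continuous from $L^2(0,1)$ into the space of random variables with convergence in probability. By hypothesis they are pointwise bounded. The Banach–Steinhaus theorem gives an $x$ such that
$$P(|L_n(h)-L_n'(h)|>xa_n)<\delta\quad\text{for all }n\text{ and all }\|h\|\le1,$$
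with the $\delta$ of (2.4). Applying (2.4) conditionally on $L_n'(h)$ shows that $\delta\sqrt n\,\Lambda_n\le xa_n$. □

**Proof of Theorem 2.2** Clearly (iii) implies (ii), and (ii) implies (i) by Theorem 2.1. Assume (i). Lemma 2.5(a) gives $\sum_kc_{k,n}^2=O(n)$, and hence $\sum_k|c_{k,n}|=O(n)$.

First let $h$ be a polynomial. Put $t_k=k/m$, and let $\Gamma_n$ be the empirical distribution function of $U_1,\dots,U_n$. Since $\Gamma_n(U_{k:n})=k/n$, asymptotic equicontinuity of the empirical process gives the Bahadur representation
$$\sqrt n\,\max_k|U_{k:n}-t_k+\Gamma_n(t_k)-t_k|\to0$$
in probability. It also holds in $L^2$, because each moment of $\sqrt n\sup_t|\Gamma_n(t)-t|$ is bounded in $n$. Taylor's formula now gives (2.6) with $Y_h$ replaced by
$$Y_{h,n}(s)=\frac1n\sum_kc_{k,n}h'(t_k)(t_k-I\{s\le t_k\}).$$
These functions are centred and uniformly bounded. So (iii) holds for $h$ by Lindeberg's theorem.

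By (2.3), replacing a general $h$ by a polynomial $g$ changes the centred and normalized statistic in $L^2$, and hence also $\sigma_n$, by $O(\|h-g\|)$ uniformly in $n$. This proves (iii).

Under (2.5), summation by parts gives $Y_{h,n}\to Y_h$ boundedly and pointwise for every polynomial $h$. Hence
$$\|Y_h\|=\lim\sigma_n\le C\|h\|\sup_n\Lambda_n.$$
So the map extends to $L^2(0,1)$, and the same approximation proves (2.6). □

## 3 Applications and Examples

We now estimate $\Lambda_n$ for several families of scores. From here on, constants may depend on the array. The first result covers Lipschitz scores, periodic scores, and any rounding of Lipschitz scores whose accumulated error stays bounded.

**Theorem 3.1** *Let $c_{k,n}=J(k/n)+e_{k,n}$, where $J$ is Lipschitz. Suppose there is a constant $D$ with the following property. For each $n$ and each $x\in[1,\sqrt n]$, there is an integer $q\in[x/D,x]$ such that every sum of $q$ consecutive terms of $e_{1,n},\dots,e_{n,n}$ has modulus at most $D$. Then $\sup_n\Lambda_n<\infty$ and (2.5) holds, so (2.6) holds for all $h\in L^2(0,1)$.*

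**Proof** The choice $x=1$ shows that the scores are bounded, and $x=\sqrt n$ gives (2.5). By (2.2), only $\lambda_N$ with $N\ge16$ remains to be bounded. We treat the two summands separately.

A block $u$ of the Lipschitz part has $\|\Delta u\|_\infty\le C/N$. Hence $\lambda_N(u)\le C$.

For a block $u$ of the second part, $v=B_\theta u$ has spectrum in $|\eta|\le3\ell^{-1/2}$. Bernstein's inequality gives $\|\Delta v\|_\infty\le C_0\ell^{-1/2}\|v\|_\infty$ with an absolute $C_0\ge1$. Take the $q$ belonging to $x=\max(1,\sqrt\ell/C_0)$, and let $A_q$ be the moving average of length $q$. Then
$$\|v-A_qv\|_\infty\le\tfrac12(q-1)\|\Delta v\|_\infty\le\tfrac12\|v\|_\infty.$$
Therefore
$$\|v\|_\infty\le2\|A_qv\|_\infty\le6\|A_qu\|_\infty\le C(1/q+q/N)\le C\ell^{-1/2}.$$
It follows that $\|B_\theta\Delta u\|_\infty\le C/\ell$, as required. □

In particular, a systematic subsample of the ordered data estimates every square integrable mean as well, to first order, as the whole sample.

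**Corollary 3.2** *For every $F$, every square integrable $H$ and every fixed integer $s\ge2$,*
$$\Big\|s\sum_{1\le j\le n/s}H(X_{js:n})-\sum_{i=1}^nH(X_i)\Big\|_2=o(\sqrt n).$$

**Proof** The difference is an L-statistic with scores $c_k=\sum_{j=1}^{s-1}e^{2\pi ijk/s}$. Theorem 3.1 applies with $J=0$, so its variance is $o(n)$. Its mean is $n\int_0^1hg_n$, where $g_n(t)=Ec_Z$ and $Z-1$ is binomial $(n-1,t)$. The binomial characteristic function gives $|g_n(t)|\le se^{-\delta(n-1)t(1-t)}$. Thus $\sqrt n\,g_n$ is bounded in $L^2$ and tends to $0$ on $(0,1)$. It therefore tends to $0$ weakly, and the mean is $o(\sqrt n)$. □

An irrational $\omega$ is *badly approximable* if $\inf_{j\ge1}j\operatorname{dist}(j\omega,\mathbb Z)>0$. Equivalently, its continued fraction has bounded partial quotients. This is true of $\sqrt2$ and false of $e$.

**Theorem 3.3** *Let $\omega$ be irrational, and let $c_{k,n}$ be the fractional part of $k\omega$. Then $\sup_n\Lambda_n<\infty$ if and only if $\omega$ is badly approximable. In that case the limiting variance is $\frac14\operatorname{Var}H(X)$ for every square integrable $H$.*

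**Proof** Let $q$ be the denominator of a convergent of $\omega$. By the Denjoy–Koksma inequality (Herman 1979), any $q$ consecutive values of $c_{k,n}-\frac12$ have a sum of modulus at most $2$. If $\omega$ is badly approximable, consecutive denominators have bounded ratios. So Theorem 3.1 applies with $J=\frac12$.

For the converse, fix $j\ge1$ such that $2\pi j\omega$ is congruent modulo $2\pi$ to some $\theta\in[-1,1]$. Use the middle node $N=m/2$. For large $n$ we have $\ell=\theta^{-2}$ and $M=\sqrt N$, and the kernel of $B_\theta$ does not depend on $n$. Weyl's equidistribution theorem holds uniformly in the starting point, so
$$\frac1M\sum_{N\le k<N+M}e^{-ik\theta}(B_\theta\Delta u)_k\to(1-e^{-i\theta})\int_0^1te^{-2\pi ijt}dt.$$
The integral has modulus $1/(2\pi j)$. Hence $\liminf_n\Lambda_n\ge\delta/(j|\theta|)$. These lower bounds are unbounded unless $\omega$ is badly approximable. □

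**Theorem 3.4** *Let the scores be drawn independently from a nondegenerate law with bounded support. For almost every array,*
$$\Lambda_n=O(n^{1/4}\sqrt{\log n})\quad\text{and}\quad\limsup_nn^{-1/4}\Lambda_n>0.$$

**Proof** Constant scores have bounded $\Lambda_n$, so we may centre the law. Apply Hoeffding's inequality on a grid of $n^2$ frequencies, and then the Borel–Cantelli lemma. Almost surely, $\|\widehat{u^a}\|_\infty\le C\sqrt{N_a\log n}$ for all large $n$ and all nodes. The upper bound follows from (2.2).

For the lower bound, take $N=m/2$ and $\theta=0$. Then
$$\Lambda_n^2\ge Z_n=N\sum_{|k-N|\le N/8}|(B_0\Delta u)_k|^2.$$
We have $p_0=3w/(2\pi)$, while $|p_j|\le w/(2\pi)$ at $j=\lceil2/w\rceil$. So $\sum_{j=1}^{\lceil2/w\rceil}|\Delta p_j|^2\ge\delta w^3$. For large $n$ it follows that $EZ_n\ge\delta N^2w^3=\delta\sqrt N$.

The $L^4$ and $L^2$ norms of linear forms in the scores are comparable, so $\|Z_n\|_2\le CEZ_n$. The Paley–Zygmund inequality gives $P(Z_n\ge\delta\sqrt n)\ge\delta$. The rows are independent, and the second Borel–Cantelli lemma finishes the proof. □

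Theorem 2.1 with $a_n=n^{3/4}/\log(n+1)$ now gives Example 1.2. In particular, for continuous $F$, the exceptional set of arrays in the law of the logarithm cannot be chosen independently of $H$.

## 4 The Almost Sure Rate for Bounded Scores

For Lipschitz scores, the almost sure rate exceeds the rate in probability by the factor $\sqrt{\log\log n}$. The next theorem finds the largest possible excess for bounded scores, up to a logarithmic factor.

**Theorem 4.1 (The Sharp Almost Sure Exponent)** *Let $\frac12\le\gamma<1$ and $\gamma^*=(1+2\gamma)/3$.*

(i) *Suppose the scores are bounded and $\sqrt n\,\Lambda_n=O(n^\gamma)$. Then, for every $F$ and every square integrable $H$,*
$$L_n(H)-EL_n(H)=O(n^{\gamma^*}\log^4n)\quad\text{a.s.}$$

(ii) *There is an array with values in $\{0,1,2\}$ that satisfies $\sqrt n\,\Lambda_n=O(n^\gamma)$ and (2.5) with $J=1$, and has the following property. For every continuous $F$ and every positive sequence $a_n=o(n^{\gamma^*})$, there is a square integrable $H$ such that, for any constants $b_n$,*
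$$\limsup_{n\to\infty}\frac{|L_n(H)-b_n|}{a_n}=\infty\quad\text{a.s.}$$

For $\gamma=\frac12$ we have $\gamma^*=\frac23$. The array in (ii) then obeys the same CLT as the ordinary sum for every square integrable $H$, yet it violates the LIL by a power of $n$ for some such $H$.

**Proof of (i)** Consider one block with $N\ge16$, in the notation of Lemma 2.3. Let $f\in L^2$ be bounded, and let $0<s\le1$ and $p\ge2$. Write $f=f_0+f_1$, where $f_0$ carries the frequencies $|\xi|\le s$. Then $\|f_0\|_\infty\le\|f\|$. Also, $f_0$ is an orthogonal sum of at most $1+2s\sqrt N$ narrow functions. Lemmas 2.3(b) and 2.4 give
$$\|\Phi(f_0)-E\Phi(f_0)\|_p\le Cp^3\Lambda_n(1+s\sqrt N)^{1/2}\|f\|.\tag{4.1}$$

Since the scores are bounded, $|T_kf_1|\le CG$ for all $k$, where $G=\sum_{j\ge0}|(1-Q)Q^jf_1|$. For $|\xi|\ge s$, Bernoulli's inequality bounds the modulus of the multiplier of $(1-Q)Q^j$:
$$|\xi|(1+\xi^2)^{-(j+1)/2}\le\Big(\frac2{j+2}\Big)^{1/2}(1+s^2)^{-j/4}.$$
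The sum of the right side over $j$ is at most $C/s$. Using also $\|Qg\|_\infty\le\|g\|$ for the terms with $j\ge1$, we get
$$G_*:=\|G\|+\|G\|_\infty\le C(\|f\|/s+\|f\|_\infty).$$

By (2.10), $\Phi(f_1)-E\Phi(f_1)$ is the integral of a predictable process against the compensated Poisson process. Its quadratic variation is at most $C\sum_kG(S_k)^2$. The Poisson exponential formula gives
$$E\exp\Big(\sum_kG(S_k)^2/G_*^2\Big)=\exp\int_0^\infty\big(e^{G^2/G_*^2}-1\big)\le e^2.$$
Burkholder's inequality therefore yields
$$\|\Phi(f_1)-E\Phi(f_1)\|_p\le Cp^{3/2}(\|f\|/s+\|f\|_\infty).\tag{4.2}$$

The upper bound on (2.17) transfers (4.1) and (4.2) to the order statistics; recentring costs a factor $2$. A block with $N<16$ contributes at most $C\|f\|_\infty$. Adding the $O(\log n)$ blocks, we find that for bounded $h$ and $n\ge2$,
$$\|L_n(h)-EL_n(h)\|_p\le Cp^3\log n\,\Big[\sqrt n\,\|h\|\big\{\Lambda_n(1+s\sqrt n)^{1/2}+s^{-1}\big\}+\|h\|_\infty\Big].$$
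Take $s^{-1}=n^{(4\gamma-1)/6}=n^{\gamma^*-1/2}$. Both terms in braces are then $O(n^{\gamma^*-1/2})$.

For $h\in L^2$, apply this to $h_n=hI\{|h|\le\sqrt n\}$ with $p=2\log n$. A random variable exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}=n^{-2}$. So $L_n(h_n)-EL_n(h_n)=O(n^{\gamma^*}\log^4n)$ a.s.

Finally, $\max_{i\le n}|h(U_i)|=o(\sqrt n)$ a.s., so $L_n(h)=L_n(h_n)$ for all large $n$. Also $|EL_n(h-h_n)|\le C\sqrt n\,\|h\|^2$. This proves (i). □

**Proof of (ii)** *The array.* For each large power of two $r$, let $q$ be the largest power of two not exceeding $r^{\gamma^*-1/2}$. Note that $q=o(\sqrt r)$. The Rudin–Shapiro signs $\epsilon_1,\dots,\epsilon_q$ satisfy $|\sum_j\epsilon_je^{ij\eta}|\le\sqrt{2q}$ for all $\eta$ (Rudin 1959).

Let $D=10^6$. Replace each $\epsilon_j$ by a run of $Dq$ copies of $\epsilon_j$, followed by a run of $Dq$ copies of $-\epsilon_j$. This gives signs $v_1,\dots,v_\mu$ with $\mu=2Dq^2=o(r)$. Put $v_i=0$ for other $i$. Then
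$$\|\hat v\|_\infty\le Cq^{3/2},\qquad\max_j\Big|\sum_{i\le j}v_i\Big|\le Dq.\tag{4.3}$$
Define
$$c_{k,n}=1+v_{k-n+3r}\qquad(4r\le n<8r),$$
and let the finitely many remaining rows consist of ones. By (4.3), (2.5) holds with $J=1$.

The perturbation $v$ meets only the blocks of the nodes $m/4$, $m/2$ and $3m/4$. Their cut-offs, viewed as sequences, satisfy $|\hat\phi_a(\eta)|\le C\min\{n,1/(n\eta^2)\}$, so $\int_{-\pi}^{\pi}|\hat\phi_a|\le C$. Multiplication by $\phi_a$ therefore preserves the first bound in (4.3), up to a constant. By (2.2),
$$\Lambda_n\le C(1+q^{3/2}n^{-1/4})\le Cn^{\gamma-1/2}.$$

*A test function.* Let $L_n^0$ be the statistic with scores $c_{k,n}-1$. Put $h_r(t)=v_{\lceil(3r+1)(2t-1)\rceil}$. This function is supported in $[\frac12,\frac34]$, and $\int|h_r|=\|h_r\|^2=\mu/(6r+2)$.

For $t\in[\frac12,\frac34]$, the binomial $(n-1,t)$ probabilities are unimodal with maximum $O(n^{-1/2})$. Summation by parts and (4.3) give, uniformly for $4r\le n<8r$,
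$$|EL_n^0(h_r)|\le C\mu q/\sqrt n=o(\mu).\tag{4.4}$$

Let $\tau$ be the first $n$ at which $3r$ of $U_1,\dots,U_n$ exceed $\frac12$. Then $P(4r\le\tau<8r)\to1$. The images of these $3r$ observations under $t\mapsto(3r+1)(2t-1)$ are independent and uniform on $(0,3r+1)$. Let $W_1<\dots<W_{3r}$ be their order statistics. On the event $\{4r\le\tau<8r\}$,
$$L_\tau^0(h_r)=\sum_{i=1}^\mu v_iv_{\lceil W_i\rceil}.$$

For $i\le\mu$ we have $EW_i=i$ and $\operatorname{Var}W_i\le\mu$. Represent each run as an interval $(j,j+Dq]$. All but a fraction $0.02$ of the indices $i$ are at distance at least $Dq/100$ from both ends of their run. For these, Chebyshev's inequality gives
$$P(v_{\lceil W_i\rceil}\ne v_i)\le\mu\,(100/(Dq))^2=0.02.$$
The expected fraction of mismatches is thus at most $0.04$. With probability at least $4/5$ the fraction is at most $1/5$, and then the sum is at least $3\mu/5$. Now $\mu\ge\delta q\sqrt r\,\|h_r\|$. Together with (4.4), this gives, for large $r$,
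$$P\Big(\max_{4r\le n<8r}|L_n^0(h_r)-EL_n^0(h_r)|\ge\delta r^{\gamma^*}\|h_r\|\Big)\ge\frac12.\tag{4.5}$$

*A single function.* Since $\gamma<\gamma^*$, we may increase $a_n$ and assume $a_n\ge n^\gamma\log n$. Put
$$\mathcal M(h)=\sup_n|L_n^0(h)-EL_n^0(h)|/a_n.$$
Suppose $\mathcal M(h)<\infty$ a.s. for every $h\in L^2$. Banach's principle (Garsia 1970) then gives $\sup_{\|h\|\le1}P(\mathcal M(h)>x)\to0$ as $x\to\infty$. This contradicts (4.5), because $a_n=o(n^{\gamma^*})$. So some $h$ has $\mathcal M(h)=\infty$ with positive probability, and hence with probability one by the Hewitt–Savage law.

The difference $L_n(h)-L_n^0(h)=\sum_ih(U_i)$ obeys the Hartman–Wintner LIL. This proves the assertion for $b_n=EL_n(h)$.

If it failed for other constants $b_n$, the Hewitt–Savage law would make $(L_n(h)-b_n)/a_n$ almost surely bounded. By (2.3) we would then have $b_n-EL_n(h)=O(a_n)$, which contradicts what was just proved. □

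**Remark.** We have not determined the smallest logarithmic factor possible in (i). Nor have we characterized the arrays for which the LIL itself holds for every square integrable $H$.
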